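# How Many Random Bits Does Derivative-free Optimization with Non-zero Mean Noise Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $\gamma$-strongly convex, $\beta$-smooth ($\beta>2$) Lipschitz function on a convex compact subset of $\mathbb R^n$ from $N$ pairs of noisy values. The noise has bounded second moments and need not be centered. Novitskii and Gasnikov obtained the error
$$\tilde{\mathcal O}\left(\frac{n^{2-\frac1\beta}}{\gamma N^{\frac{\beta-1}{\beta}}}\right)$$
using a new random perturbation at every iteration. We show how far this randomization can be reduced. Suppose that the noise sequence is independent of the coins of the method, and that $N$ exceeds a polynomial in the problem parameters. Then **eight coin tosses in total** give the same bound, up to a logarithmic factor, with probability at least $3/4$. For a fixed confidence $1-\alpha$, $\log_2(1/\alpha)+\mathcal O(1)$ tosses are necessary and sufficient. Our method is not computationally efficient. We also prove that a bounded number of tosses cannot suffice for the original method, for methods with a bounded number of batches, or against noise that reacts to past queries.

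**Keywords:** zeroth-order optimization · non-zero mean noise · derandomization · higher order smoothness · lower bounds

## 1 Introduction

When the errors in function values are not centered, repeating a measurement does not remove them. The classical remedy is to randomize the queries [8, 9]. Novitskii and Gasnikov [1], following [2, 7], use the iteration
$$x_{k+1}=\Pi_Q\Big(x_k-\alpha_k\frac{n}{2\tau_k}(y_k-y_k')K(r_k)e_k\Big). \tag{1}$$
Here $y_k,y_k'$ are noisy values of $f$ at $x_k\pm\tau_kr_ke_k$, and $K$ is a smoothing kernel. The scalars $r_k\in[-1,1]$ and the unit vectors $e_k$ are random. Up to a constant depending on $\beta$, the leading term of their bound on the expected error is
$$\frac{n^{2-\frac1\beta}L^{\frac2\beta}}{\gamma}\Big(\frac{\sigma^2}{N}\Big)^{\frac{\beta-1}{\beta}}, \tag{2}$$
where $L$ is the Hölder constant and $\sigma$ is the noise level.

With unlimited randomness, the room for improving (2) is understood. For well-conditioned functions the optimal power of $n$ is $2-2/\beta$, and the power of $N$ cannot be changed [4, 5, 6]. This paper concerns the other resource spent by (1), its $N$ random scalars and $N$ random vectors. The closest earlier work is that of Akhavan, Pontil and Tsybakov [3, Remark 3]. They count calls to the random generator and reach the rate (2) with about $N/n$ random real numbers.

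We prove that the amount of randomness need not grow with $N$ at all, provided the noise is *oblivious*, that is, independent of the coins of the method. This may look impossible. With eight coin tosses there are only 256 possible runs. An adversary who knows the method can simulate all of them, and noise of a fixed size is enough to cancel a small signal in each. However, the noise is the same in all runs, so whatever is added to deceive one run is seen by the others. We arrange the queries so that this reveals to them the quantity being hidden.

The resulting measurement procedure queries the same two points repeatedly and chooses only their *order*, as a function of the previous answers. Algorithm 1 makes all its measurements in this way. Its parameters are set in the proof of Theorem 2.

> **Algorithm 1.** Minimization from one short seed
>
> **Requires:** a point $u_0\in Q$ and parameters $T,\bar L,h,\tau,\rho$.
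>
> **Initialization:** draw one seed $s\in\{1,\dots,M\}$, to be used in every measurement.
>
> 1. For $t=1,\dots,T$: measure $f$ at $u_0,\dots,u_{t-1}$ and at their shifts by $h$ along the coordinate axes. Let $u$ be the point $u_i$ with the least measured value, and let $\hat g$ be its forward-difference gradient. Put $u_t=\Pi_Q(u-\hat g/(2\bar L))$.
> 2. Measure $f$ at $u_0,\dots,u_T$. Let $\bar x$ be the point with the least measured value.
> 3. Measure $f$ on a grid of radius $\tau$ at $\bar x$, and interpolate by a polynomial $\hat p$.
> 4. Spend half of the budget on an estimate $\bar g$ of $\nabla f(\bar x)$.
>
> **Output:** a minimizer of $\hat p(x)+\langle\bar g-\nabla\hat p(\bar x),x\rangle$ over $\{x\in Q:\|x-\bar x\|\le\rho\}$.

**Contributions.**

1. We estimate a scalar from $B$ observations with error $\mathcal O\big(\sigma\sqrt{\ln^3(BM)/B}\big)$. For every fixed noise sequence of mean square at most $\sigma^2$, **at most two of the $M$ seeds fail** (Theorem 1).
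2. Under oblivious noise, and for $N$ above a polynomial threshold, Algorithm 1 attains (2) up to a logarithmic factor with probability at least $1-60/M$. If the noise is bounded only in mean square, $\sigma^2$ is replaced by $M\sigma^2$ (Theorem 2).
3. Every method with $M$ seeds can be made to fail with probability at least $1/M$. We also prove lower bounds for method (1), for methods with few batches, and for noise that reacts to past queries (Theorem 3).

**Table 1.** Random bits needed for the error $\tilde{\mathcal O}(N^{-(\beta-1)/\beta})$, as $N\to\infty$ with all other parameters fixed.

| noise | method | guarantee | necessary | sufficient |
|---|---|---|---|---|
| oblivious | any | probability $1-\alpha$ | $\log_2\frac1\alpha$ | $\lceil\log_2\frac1\alpha\rceil+6$ |
| bounded oblivious | any | expectation | $\frac{\beta-1}{\beta}\log_2N-\mathcal O(\log\log N)$ | $\lceil\frac{\beta-1}{\beta}\log_2N\rceil$ |
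| bounded oblivious | (1), with any generator | probability $3/4$ | $\Omega(\log N)$ | |
| bounded oblivious | $J$ batches | probability $3/4$ | $\Omega(\log^{(J)}N)$ | |
| reactive | any | probability $3/4$ | $\tilde\Omega(N)$ | |

**Comments on Table 1.**

1. Here $\log^{(J)}$ is the $J$-fold logarithm. Nothing is claimed in the empty cells.
2. The lower bounds assume that $Q$ contains a ball and that the Lipschitz constant is not too small; see Theorem 3.
3. The noise assumption of [1] allows both oblivious and reactive noise, and method (1) has the same guarantee for both. The first and last rows show that the two cases need very different amounts of randomness.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. The set $Q\subset\mathbb R^n$ is convex and compact, with diameter $R$. We write $\Pi_Q$ for the projection onto $Q$ and $Q_1$ for its closed unit neighborhood. The positive constants $C,c$ depend at most on $\beta$ and may change from line to line.

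### 2.2 Problem

A *method with $M$ seeds* draws $s$ uniformly from $\{1,\dots,M\}$ and uses no other randomness. Thus $b$ coin tosses correspond to $M=2^b$. At iteration $k=1,\dots,N$ it chooses two points $z_k,z_k'$ and receives
$$y_k=f(z_k)+\xi_k,\qquad y_k'=f(z_k')+\xi_k'.$$
The points and the output $\hat x\in Q$ are Borel functions of $s$ and the answers received so far. The parameters of the problem are known. The error is
$$\mathrm{err}=f(\hat x)-f(x^*),$$
where $x^*$ minimizes $f$ on $Q$.

### 2.3 Noise

**Assumption 1 (oblivious noise).** The sequence $(\xi_k,\xi_k')_{k\le N}$ is independent of $s$. For all $k$, $\mathbb E\xi_k^2\le\sigma^2$ and $\mathbb E\xi_k'^2\le\sigma^2$, where $\sigma>0$.

The noise may be nonrandom or arbitrarily dependent over time. It may be chosen with full knowledge of $f$ and of the method. We call it *bounded oblivious* if, in addition, $|\xi_k|,|\xi_k'|\le\sigma$. This includes the protocol described in [4, Section 3].

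*Reactive* noise obeys the same moment bounds, but at iteration $k$ it may depend on the queries and answers of iterations $1,\dots,k-1$. It appears only in Theorem 3(d).

### 2.4 Higher order smoothness

Let $\beta>2$ and $l=\lceil\beta\rceil-1$. Write $p_x$ for the Taylor polynomial of $f$ of degree $l$ at $x$. The class $\mathcal F$ consists of the $l$ times differentiable functions $f:\mathbb R^n\to\mathbb R$ that are $\gamma$-strongly convex and $G$-Lipschitz on $Q_1$ and satisfy
$$|f(z)-p_x(z)|\le L\|z-x\|^\beta,\qquad x,z\in Q_1. \tag{3}$$
These are the conditions of [1], with a neighborhood of radius one. We need two consequences of them.

First, let $c_1,\dots,c_l$ solve the Vandermonde system $\sum_ic_i(i/l)^j=\mathbf 1\{j=1\}$, $j=1,\dots,l$. For a unit vector $e$ with $x,x+\tau e\in Q_1$, condition (3) gives
$$\Big|\sum_{i=1}^lc_i\big(f(x+\tau ie/l)-f(x)\big)-\tau\langle\nabla f(x),e\rangle\Big|\le CL\tau^\beta. \tag{4}$$

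Second, with $\bar L=C(G+L)$,
$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac{\bar L}{2}\|y-x\|^2,\qquad x\in Q,\ y\in Q_1. \tag{5}$$
Indeed, the polynomial $t\mapsto p_x(x+te)-f(x)$ is bounded by $G+L$ on $[0,1]$, so its coefficients are bounded by $C(G+L)$. Together with (3), this proves (5) for $\|y-x\|\le1$. At larger distances it follows from the Lipschitz condition. In particular, $\gamma\le\bar L$.

### 2.5 Two fixed designs

The objects in the next two lemmas are chosen once and built into the method. They use none of its random bits, and the adversary knows them. The first lemma is the restricted isometry property of sign matrices [10, Theorem 5.2].

**Lemma 1.** There is an absolute constant $c>0$ with the following property. If $\Lambda\ge2$ and $1\le D\le cB'/\ln\Lambda$, then there are vectors $\chi_1,\dots,\chi_\Lambda\in\{-1,1\}^{B'}$ such that
$$\Big\|\sum_it_i\chi_i\Big\|^2\ge\frac{B'}2\sum_it_i^2$$
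whenever at most $D$ of the numbers $t_i$ are nonzero.

The second is a standard form of error correction over the reals; compare [11].

**Lemma 2.** For every $m\ge1$ there are unit vectors $e_1,\dots,e_q\in\mathbb R^m$, with $q\le Cm$, having the following property. Given numbers $a_1,\dots,a_q$ and $\epsilon>0$, say that $u$ *fits* if $|a_j-\langle e_j,u\rangle|\le\epsilon$ for at least $3q/4$ indices $j$. Then any two vectors that fit are within distance $8\sqrt m\,\epsilon$.

*Proof.* For a unit vector $v$, the slab $\{e:|\langle e,v\rangle|<1/(4\sqrt m)\}$ has uniform measure at most $1/4$ on the sphere. Slabs are intersections of two half-spaces, so they form a class of VC dimension $\mathcal O(m)$. For $q$ independent uniform points, the expected largest deviation of empirical from true measure over such a class is $\mathcal O(\sqrt{m/q})$ [12, Theorem 8.3.23]. Hence some $q\le Cm$ points have fewer than $q/2$ members in every slab.

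Two distinct vectors $u,u'$ that fit have at least $q/2$ good indices in common. For one of these, $e_j$ lies outside the slab of $v=(u-u')/\|u-u'\|$. Then
$$\frac{\|u-u'\|}{4\sqrt m}\le|\langle e_j,u-u'\rangle|\le2\epsilon.\qquad\square$$

## 3 Theorems

We begin with the measurement problem
$$Y_k=\theta X_k+\eta_k,\qquad X_k\in\{-1,1\},\qquad k=1,\dots,B. \tag{6}$$
In the application, $\theta$ is a difference of two values of $f$, and $X_k$ is the order in which the two points are queried.

**Theorem 1.** *Let $B\ge1$, $M\ge2$ and $\sigma>0$. There are a rule that chooses $X_k$ from the seed $s\in\{1,\dots,M\}$ and $Y_1,\dots,Y_{k-1}$, and an estimator $\hat\theta(s,Y)$, with the following property. For every $\eta\in\mathbb R^B$ with $\|\eta\|^2\le\sigma^2B$ there is a set of at most two seeds, depending only on $\eta$, such that for all other seeds and all $\theta\in\mathbb R$,*
$$|\hat\theta-\theta|\le C\sigma\sqrt{\frac{\ln^3(BM)}{B}}.$$
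*The constant $C$ is absolute.*

*Proof.* By scaling, take $\sigma=1$, and put $\Xi=\{\eta:\|\eta\|^2\le B\}$. Let $H$ be the power of two with $BM\le H<2BM$. Taking all signs equal to $1$ and averaging gives error at most $1$. We may therefore assume that $B\ge C_0\ln^3H$, with $C_0$ a large absolute constant. Set
$$g=4\log_2H,\qquad \kappa=H^{-8g},\qquad p=1+(8g+2)\log_2H.$$
The first $4g(p+1)=\mathcal O(\ln^3H)$ positions form the *head*. The remaining $B'\ge B/2$ positions form the *tail*.

**Step 1 (The signs).** Divide the head into $4g$ consecutive groups of $p+1$ positions. On each group consider the linear functional
$$(\eta_{(1)},\dots,\eta_{(p+1)})\mapsto\sum_{i=1}^p2^{-i}\eta_{(i)}+2^{-p}\eta_{(p+1)}.$$
On sign vectors, its values are all the multiples of $2^{1-p}=\kappa H^{-2}$ in $[-1,1]$. Arrange the $4g$ functionals, in order of time, as the entries of $2\times2$ matrices $U_1(\eta),\dots,U_g(\eta)$. For $\eta\in\Xi$, all entries are at most $\sqrt B$ in absolute value.

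To the seed $s$ assign the column $v_s=(1,s)^\top$ and the row $w_s=(-s,1)$. Then
$$w_sv_{s'}=s'-s. \tag{7}$$
For $\eta\in\Xi$, let $a_j$ be the vector $U_j(\eta)v_s$ with its entries rounded down to multiples of $\kappa$. Put $a_0=v_s$. Define the *label*
$$\lambda_s(\eta)=(s,a_1,\dots,a_g).$$
The entries of the $a_j$ are at most $H$ in absolute value. So the number $\Lambda$ of labels is at most $M(2H/\kappa+1)^{2g}$, and $\ln\Lambda\le C\ln^3H$. Use Lemma 1 to assign a word $\chi(\lambda)\in\{-1,1\}^{B'}$ to every label, with
$$D=\lfloor cB/\ln^3H\rfloor,\qquad 1\le D\le B.$$

For each label $\lambda$, fix a sign vector $X=X(\lambda)$ whose tail is $\chi(\lambda)$ and whose head satisfies
$$U_j(X)=H^{-2}a_{j-1}w_s,\qquad j=1,\dots,g. \tag{8}$$
This is possible because the entries on the right are multiples of $\kappa H^{-2}$ in $[-1,1]$. We choose the signs belonging to $U_j$ as a function of $s$ and $a_{j-1}$ only.

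The method plays $X(\lambda_s(\eta))$. It can do so without knowing $\eta$ or $\theta$. Indeed, (7) and (8) give $U_j(X)v_s=0$, and hence
$$U_j(Y)v_s=U_j(\eta)v_s.$$
Thus $a_j$ is known by the time it is needed. If a computed $a_j$ is not part of any label, then $\eta\notin\Xi$, and the method continues arbitrarily.

**Step 2 (Neighbors).** Put $\mu=4/\sqrt D$. Call $\eta,\eta'\in\Xi$ *$s$-neighbors* if
$$\eta'=\eta+tX(\lambda_s(\eta))\quad\text{for some } t \text{ with } |t|>\mu.$$
Since $U_j(X)v_s=0$, we have $\lambda_s(\eta')=\lambda_s(\eta)$. The relation is therefore symmetric. We regard the pair as an edge with seed $s$ and label $\lambda_s(\eta)$. Note that $H^{-1}\le|t|\le2$.

*Claim.* Consider a walk along edges with seeds $s_0,s_1,\dots,s_{m+1}$, where $0\le m\le g$ and consecutive seeds are different. Then its first and last edges have different labels.

The seed is part of the label, so only the case $s_0=s_{m+1}=s$ needs proof. In this case $m\ge1$. Let $\eta^0,\dots,\eta^m$ be the inner vertices of the walk. Let $t_i$ be the coefficient of the step from $\eta^{i-1}$ to $\eta^i$.

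We work with matrix polynomials in a variable $\zeta$, modulo $\zeta^{g+1}$. The norm $\|\cdot\|_1$, summed over all coefficients, is submultiplicative. Put
$$V_i=I+\sum_{j=1}^gU_j(\eta^i)\zeta^j,\qquad F_i=t_iH^{-2}\zeta\,v_{s_i}w_{s_i}.$$
Then $\|F_i\|_1\le2(1+M)^2H^{-2}\le1$. By (8), $V_i$ equals $V_{i-1}(I+F_i)$ up to the rounding errors:
$$\|V_i-V_{i-1}(I+F_i)\|_1\le2H^{-2}\cdot2g\kappa\,(1+M)\le\kappa.$$
With $W=(I+F_1)\cdots(I+F_m)$, induction gives $\|V_m-V_0W\|_1\le2^g\kappa$.

Suppose that the two labels coincide. Then $\|(V_m-V_0)v_s\|_1\le2g\kappa$, and so
$$\|V_0(W-I)v_s\|_1\le2g\kappa+2^g\kappa(1+M)\le2^gH\kappa.$$
The inverse of $V_0$ is $\sum_{j=0}^g(I-V_0)^j$, and $\|I-V_0\|_1\le4g\sqrt B\le H^2$. Therefore
$$\|(W-I)v_s\|_1\le2H^{2g}\cdot2^gH\kappa\le H^{4g}\kappa=H^{-4g}. \tag{9}$$
On the other hand, by (7), the coefficient of $\zeta^m$ in $(W-I)v_s$ is
$$v_{s_1}\prod_{i=1}^m t_iH^{-2}(s_{i+1}-s_i).$$
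Each difference $s_{i+1}-s_i$ is a nonzero integer. So this coefficient has norm at least $H^{-3m}\ge H^{-3g}$, which contradicts (9). The claim is proved.

**Step 3 (Peeling the ball).** Let $\Xi_0=\Xi$ and
$$\Xi_{r+1}=\{\eta\in\Xi_r:\ \eta\text{ has an }s\text{-neighbor in }\Xi_r\text{ for at least three seeds }s\}.$$
We show that $\Xi_D$ is empty.

Suppose it is not. Grow a binary tree of depth $D$ from a point of $\Xi_D$, keeping the vertices of depth $i$ in $\Xi_{D-i}$. At each vertex of depth less than $D$, three seeds are available. Use two of them that differ from the seed of the incoming edge. Adjacent edges then have different seeds, so the claim applies to every path in the tree with between $2$ and $g+2$ edges.

Take a uniformly random path from the root to a leaf, with labels $\lambda_1,\dots,\lambda_D$. Fix $i<j$. If $j-i\le g/2$, then $\lambda_i\ne\lambda_j$ by the claim. Otherwise, condition on the first $j-g/2$ edges, which determine $\lambda_i$. There are $2^{g/2}=H^2$ equally likely choices of the $j$th edge, and by the claim they all have different labels. In both cases,
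$$\mathbb P(\lambda_i=\lambda_j)\le H^{-2}.$$

There are fewer than $D^2\le H^2$ pairs $i<j$. Hence some path has $D$ different labels. Let $\eta,\eta'\in\Xi$ be its ends and $t_1,\dots,t_D$ its coefficients. Looking only at the tail and using Lemma 1, we get
$$4B\ge\|\eta'-\eta\|^2\ge\Big\|\sum_{i=1}^Dt_i\chi(\lambda_i)\Big\|^2>\frac{B'}2D\mu^2\ge4B.$$
This contradiction shows that $\Xi_D=\emptyset$.

**Step 4 (The estimator).** Let $X$ be the signs that were played. Find the largest $r$ for which the set
$$\{\theta':Y-\theta'X\in\Xi_r\}$$
is nonempty, and let $\hat\theta$ be the supremum of this set. If there is no such $r$, put $\hat\theta=0$. There are finitely many labels, each defined by linear inequalities on $\Xi$. By the Tarski–Seidenberg theorem the sets $\Xi_r$ are semialgebraic, and so $\hat\theta$ is Borel.

Let $\eta\in\Xi$ be the true noise. By Step 3, $\eta\in\Xi_j\setminus\Xi_{j+1}$ for some $j$. Thus $\eta$ has an $s$-neighbor in $\Xi_j$ for at most two seeds $s$. Take any other seed. The index used by the estimator satisfies $r\ge j$, so every $\theta'$ in its set satisfies
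$$\eta+(\theta-\theta')X\in\Xi_j.$$
This point is not an $s$-neighbor of $\eta$, which means that $|\theta-\theta'|\le\mu$. Hence $|\hat\theta-\theta|\le\mu\le C\sqrt{\ln^3(BM)/B}$. $\square$

We now apply this to optimization. The two exceptional seeds may change from one measurement to the next, so every run may meet some wrong measurements. Algorithm 1 is designed to tolerate a fixed fraction of them.

**Theorem 2.** *Let $\beta>2$, let $f\in\mathcal F$, and let Assumption 1 hold. Put $\bar\sigma=\sigma\sqrt M$; for bounded oblivious noise one may take $\bar\sigma=\sigma$. Let*
$$P=2+n+R+G+L+L^{-1}+\bar\sigma+\bar\sigma^{-1}+\gamma^{-1}.$$
*There are constants $A_1,A_2$, depending only on $\beta$, such that the following holds for $2\le M\le N$ and $N\ge P^{A_2}$. Algorithm 1 with $M$ seeds uses at most $N$ iterations and queries only points of $Q_1$. With probability at least $1-60/M$ it satisfies*
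$$\mathrm{err}\le A_1\frac{n^{2-\frac1\beta}L^{\frac2\beta}}{\gamma}\left(\frac{\bar\sigma^2\ln^3N}{N}\right)^{\frac{\beta-1}{\beta}}.$$

*Proof.* We write $\mathcal P$ for factors of the form $(P\ln N)^C$.

**Step 1 (Scalar and vector calls).** Fix weights $w\in\mathbb R^m$ and a block of $mB$ iterations in advance. At the start of the block, the method may choose any pairs $(z_i,z_i')$, $i\le m$, depending on its seed and history. It wants to estimate
$$\theta=\sum_iw_i\big(f(z_i)-f(z_i')\big).$$
It queries the $m$ pairs, with the two points of every pair either in the given order or swapped. It then forms the weighted sum of the differences $y-y'$. Doing this $B$ times produces model (6).

Each $\eta_k$ is a weighted sum of differences $\xi-\xi'$ at fixed times, so it does not depend on the seed. For bounded noise, $|\eta_k|\le2\|w\|_1\sigma$. In general, $\mathbb E\eta_k^2\le4\|w\|_1^2\sigma^2$, and Markov's inequality applies. In both cases
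$$\|\eta\|^2\le4\|w\|_1^2\bar\sigma^2B$$
outside an event of probability at most $1/M$. By Theorem 1, this *scalar call* has error at most
$$C\|w\|_1\bar\sigma\sqrt{\ln^3N/B} \tag{10}$$
outside an event of probability at most $3/M$. The dependence of $\theta$ on the seed is harmless, because the exceptional seeds in Theorem 1 depend only on $\eta$.

A *vector call* estimates $(f(z_i)-f(z_0))_{i\le m}$ in $N'\ge Cm^2$ iterations. It makes $q$ scalar calls of equal length, whose weights are the vectors of Lemma 2. It returns a vector that fits at tolerance (10), with $\|w\|_1$ replaced by $\sqrt m$, or zero if none fits.

By Markov's inequality, more than a quarter of the scalar calls fail with probability at most $12/M$. No independence between calls is used. Otherwise the true vector fits, and by Lemma 2 the error is at most $Cm^2\bar\sigma\sqrt{\ln^3N/N'}$. In this case we call the vector call *successful*.

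Set
$$T=\Big\lceil\frac{24\bar L}{\gamma}\ln N\Big\rceil,\qquad L\tau^\beta=\bar\sigma\sqrt{\frac{n\ln^3N}{N}}.$$
The grid in line 3 of Algorithm 1 is
$$\{\bar x+\tau a/l:\ a\in\mathbb Z_{\ge0}^n,\ \|a\|_1\le l\},$$
and $\hat p$ has degree at most $l$. Lines 1–3 make $T+2$ vector calls, with reference point $u_0$ in lines 1–2 and $\bar x$ in line 3. Give each of them $N'=\lfloor N/(2T+4)\rfloor$ iterations.

These calls involve at most $(T+1)(n+1)^l$ points each. So all successful ones have error at most some number
$$\epsilon=\mathcal PN^{-1/2}.$$
Put $h=\sqrt\epsilon$. For $A_2$ large enough, the budgets $N'$ are sufficient and $h,\tau\le1$. The schedule of calls and all weights are the same for all seeds and histories.

**Step 2 (Localizing the minimizer).** Let $d_t=\min_{i\le t}f(u_i)-f(x^*)$. This sequence never increases, whatever the calls return.

Suppose that the call in round $t$ succeeds. Then $f(u)-f(x^*)\le d_{t-1}+2\epsilon$. By (5),
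$$\|\hat g-\nabla f(u)\|\le b:=\sqrt n\,(\bar L/2+2)\sqrt\epsilon.$$
The point $u_t$ minimizes $\langle\hat g,y-u\rangle+\bar L\|y-u\|^2$ over $y\in Q$. By (5), Young's inequality and convexity, every $y\in Q$ satisfies
$$\begin{aligned}
f(u_t)&\le f(u)+\langle\hat g,u_t-u\rangle+\bar L\|u_t-u\|^2+\frac{b^2}{2\bar L}\\
&\le f(u)+\langle\hat g,y-u\rangle+\bar L\|y-u\|^2+\frac{b^2}{2\bar L}\\
&\le f(y)+\frac{3\bar L}{2}\|y-u\|^2+\frac{b^2}{\bar L}.
\end{aligned}$$
Take $y=u+\frac{\gamma}{6\bar L}(x^*-u)$ and use $\|u-x^*\|^2\le2(f(u)-f(x^*))/\gamma$. This gives
$$d_t\le\Big(1-\frac{\gamma}{12\bar L}\Big)d_{t-1}+2\epsilon+\frac{b^2}{\bar L}.$$

By Markov's inequality, at least half of the $T$ calls succeed outside an event of probability at most $24/M$. In that case $d_T\le GR/N+\mathcal P\epsilon$. If the call in line 2 also succeeds, strong convexity yields
$$\|\bar x-x^*\|\le\rho:=\mathcal PN^{-1/4}.$$
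This defines the parameter $\rho$. Since $\beta>2$, the ratio
$$\rho/\tau\le\mathcal PN^{-\frac14+\frac1{2\beta}} \tag{11}$$
decays as a power of $N$. In particular, $2\rho\le\tau$ for $A_2$ large enough.

**Step 3 (Estimating the gradient).** Take the vectors $e_1,\dots,e_q\in\mathbb R^n$ of Lemma 2. For each $j$, line 4 makes a scalar call for the sum in (4), with $x=\bar x$, $e=e_j$ and $B=\lfloor N/(2ql)\rfloor$. By (4), (10) and the choice of $\tau$, a call that does not fail returns $\langle e_j,\tau\nabla f(\bar x)\rangle$ up to $CL\tau^\beta$.

Let $\tau\bar g$ be a vector that fits at this tolerance, or zero if none fits. Outside an event of probability at most $12/M$,
$$\|\bar g-\nabla f(\bar x)\|\le C\sqrt n\,L\tau^{\beta-1}. \tag{12}$$

**Step 4 (Bounding the error of the model).** Suppose that the call in line 3 succeeds too. The polynomial
$$E(y)=\hat p(\bar x+\tau y)+f(\bar x)-p_{\bar x}(\bar x+\tau y)$$
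has degree at most $l$. At the points $a/l$ it is at most $\epsilon+L\tau^\beta\le\mathcal PL\tau^\beta$ in absolute value. Newton's interpolation formula writes $E$ as a combination of the polynomials $\prod_i\binom{ly_i}{a_i}$ with $\|a\|_1\le l$. There are at most $(n+1)^l$ of these. Their coefficients are forward differences of $E$, each at most $2^l\mathcal PL\tau^\beta$ in absolute value. Hence
$$\|\nabla E(y)-\nabla E(0)\|\le\mathcal PL\tau^\beta\|y\|,\qquad\|y\|\le1. \tag{13}$$

The function $f-p_{\bar x}$ satisfies (3) and is bounded by $L(2\rho)^\beta$ within distance $2\rho$ of $\bar x$. Applying (4) to it with step $\rho$ gives
$$\|\nabla f(x)-\nabla p_{\bar x}(x)\|\le CL\rho^{\beta-1},\qquad\|x-\bar x\|\le\rho. \tag{14}$$

Let $\tilde f$ be the function minimized in the output line. For $x=\bar x+\tau y$,
$$\nabla\tilde f(x)-\nabla p_{\bar x}(x)=\bar g-\nabla f(\bar x)+\tau^{-1}\big(\nabla E(y)-\nabla E(0)\big).$$
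By (12)–(14), on the ball $\|x-\bar x\|\le\rho$ we have
$$\|\nabla\tilde f-\nabla f\|\le L\tau^{\beta-1}\big(C\sqrt n+\mathcal P\rho/\tau\big)\le b_*:=C\sqrt n\,L\tau^{\beta-1}.$$
The last inequality follows from (11) when $N\ge P^{A_2}$ and $A_2$ is large enough.

This ball contains both $\hat x$ and $x^*$, and $\tilde f(\hat x)\le\tilde f(x^*)$. Therefore
$$\mathrm{err}\le b_*\|\hat x-x^*\|\le b_*\sqrt{2\,\mathrm{err}/\gamma}.$$
So $\mathrm{err}\le2b_*^2/\gamma$, which is the stated bound after substituting $\tau$. The excluded events have total probability at most $(24+12+12+12)/M=60/M$. $\square$

For $M=256$ the probability of success exceeds $3/4$. Any $M\ge64/\alpha$ gives confidence $1-\alpha$. The error never exceeds $GR$, so its expectation is at most the bound of Theorem 2 plus $60GR/M$. This proves the last column of Table 1.

For the lower bounds we need two definitions.

A *difference method of radius $\tau$* queries $x_k\pm\delta_k(s)$, where the perturbations depend only on the seed and $\|\delta_k(s)\|\le\tau$. Its centers $x_k$ and its output may depend in any way on $s$ and the earlier differences $y_i-y_i'$. Method (1) is of this type, for any kernel, any step sizes and any way of generating $(r_k,e_k)_{k\le N}$ from the seed.

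A method has *$J$ batches* if its iterations are split in advance into $J$ consecutive groups, and the queries in each group depend only on the seed and the answers in earlier groups.

**Theorem 3.** *Let $\beta>2$. Let $Q$ contain the ball of radius $r>0$ centered at the origin, and let $G\ge3\gamma(R+1)$. Put*
$$\Delta_0=L\min\big\{r,(\gamma/L)^{\frac1{\beta-2}}\big\}^\beta,\qquad\psi(\Delta)=\frac{L^{2/\beta}}{72\gamma}\min\{\Delta,\Delta_0\}^{\frac{2(\beta-1)}\beta}.$$
*Consider any $N$ and any method with $M\ge2$ seeds, with queries anywhere in $\mathbb R^n$. Each of the following holds for some $f\in\mathcal F$ and some noise. In (a)–(c) the noise is a nonrandom sequence bounded by $\sigma$.*

*(a) For every method, $\mathbb P\big(\mathrm{err}\ge\psi(\sigma)\big)\ge1/M$.*

*(b) For a difference method of radius $\tau$,*
$$\mathbb P\Big(\mathrm{err}\ge\frac1{16\gamma}\min\Big\{\frac{\sigma}{M\tau},2\gamma r\Big\}^2\Big)\ge\frac13.$$

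*(c) Let $M_1=M$ and $M_{j+1}=M_j(3J+1)^{M_j}$. For a method with $J$ batches,*
$$\mathbb P\Big(\mathrm{err}\ge\psi\Big(\frac{\sigma}{3JM_J}\Big)\Big)\ge\frac13.$$

*(d) For every method, under reactive noise,*
$$\mathbb P\Big(\mathrm{err}\ge\psi\Big(\frac{\sigma}{6\sqrt{\ln M}}\Big)\Big)\ge\frac13.$$

*Proof.* **Step 1 (Two functions).** We use the classical two-function reduction [7]. Given $\Delta>0$, define $h$ by $Lh^\beta=\min\{\Delta,\Delta_0\}$. For $\omega\in\{0,1\}$ put
$$f_\omega(x)=\gamma\|x\|^2+\omega\phi(x),\qquad\phi(x)=Lh^\beta\sin(x^{(1)}/h),$$
where $x^{(1)}$ is the first coordinate. Then $|\phi|\le\Delta$.

The Taylor remainder of degree $l$ of the sine, at increment $t$, is at most $\min\{2|t|^l/l!,\ |t|^{l+1}/(l+1)!\}\le|t|^\beta$. So (3) holds. Since $Lh^{\beta-2}\le\gamma$, we also have $\gamma I\preceq\nabla^2f_\omega\preceq3\gamma I$.

The minimizer of $f_0$ is $0$. The minimizer of $f_1$ has norm between $Lh^{\beta-1}/(3\gamma)$ and $Lh^{\beta-1}/\gamma\le r$. Both minimizers lie in $Q$, and both functions are $G$-Lipschitz on $Q_1$. By strong convexity, no point has error below $\psi(\Delta)$ for both functions.

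Consequently, if the laws of $\hat x$ under $\omega=0$ and $\omega=1$ are within total variation $1/3$, then the error is at least $\psi(\Delta)$ with probability at least $1/3$ for one value of $\omega$. If the noise is random and independent of the seed, averaging gives a fixed realization with the same property.

**Step 2 (Part (a)).** Take $\Delta=\sigma$ and run seed $1$ on $f_0$ with zero noise. For $f_1$, let the noise be the values of $-\phi$ at the queries of that run. Seed $1$ receives the same answers in both cases, so it fails in one of them.

**Step 3 (Part (b)).** Here we use instead
$$f_\omega(x)=\gamma\|x\|^2+\omega\vartheta x^{(1)},\qquad\vartheta=\min\{\sigma/(M\tau),2\gamma r\}.$$
These functions belong to $\mathcal F$, and no point has error below $\vartheta^2/(16\gamma)$ for both. Let $a_1,\dots,a_M$ be independent and uniform on $\{-1,0,1\}$. Set
$$\xi_k=-\xi_k'=\vartheta\sum_{j=1}^Ma_j\delta_k^{(1)}(j).$$
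This noise is bounded by $\sigma$. With seed $s$,
$$y_k-y_k'=4\gamma\langle x_k,\delta_k(s)\rangle+2\vartheta\sum_{j=1}^M\big(a_j+\omega\mathbf 1\{j=s\}\big)\delta_k^{(1)}(j).$$
By induction, the output is a function of $s$ and the vector $(a_j+\omega\mathbf 1\{j=s\})_j$. The two laws of this vector are at total variation $1/3$. We conclude as in Step 1.

**Step 4 (Part (c)).** Take the functions of Step 1 with $\Delta=\sigma/(3JM_J)$. We construct the noise one batch at a time. A *state* before batch $j$ is a seed together with the answers in earlier batches. Let $\mathcal S_j$ be the set of states that have positive probability under $\omega=0$ or $\omega=1$. Then $|\mathcal S_1|=M$.

Each state $e\in\mathcal S_j$ determines the queries of batch $j$. Let $\phi_e$ be the vector of values of $\phi$ at these queries. Define the noise in this batch as
$$\sum_{e\in\mathcal S_j}a_e\phi_e,$$
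with fresh independent coefficients $a_e$ uniform on $\{0,\dots,3J-1\}$. The sum runs over all possible states, so the noise is independent of the actual seed.

In state $e$, the answers are determined by the vector $(a_{e'}+\omega\mathbf 1\{e'=e\})_{e'}$. This vector has at most $(3J+1)^{|\mathcal S_j|}$ possible values. By induction $|\mathcal S_j|\le M_j$, and so the noise is bounded by $3JM_J\Delta=\sigma$.

Given the state, the two laws of this vector are at total variation $1/(3J)$. Coupling the batches one after another shows that the laws of the output are within total variation $1/3$.

**Step 5 (Part (d)).** Take the functions of Step 1 with $\Delta=\sigma/(6\sqrt{\ln M})\le\sigma/2$. Let $S_k$ be the set of seeds that, given the actual answers, would have made the actual queries at iterations $1,\dots,k-1$. Each seed in $S_k$ determines a pair $(z,z')$ for iteration $k$. Let $m_k\in\mathbb R^2$ be the average of $(\phi(z),\phi(z'))$ over these seeds. It depends only on earlier queries and answers. Put
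$$(\xi_k,\xi_k')=\nu_k-\omega m_k,$$
where the $\nu_k$ are independent $\mathcal N(0,\frac{\sigma^2}2I_2)$ vectors. Both second moments are at most $\sigma^2$.

Let $\Phi_k=(\phi(z_k),\phi(z_k'))$. A fraction $|S_{k+1}|/|S_k|$ of the seeds in $S_k$ make the actual query. Hence
$$\|\Phi_k-m_k\|^2\le8\Delta^2\Big(1-\frac{|S_{k+1}|}{|S_k|}\Big)^2\le8\Delta^2\ln\frac{|S_k|}{|S_{k+1}|}.$$
The true seed belongs to every $S_k$, so the sum of the right-hand sides is at most $8\Delta^2\ln M$. By the chain rule, the Kullback–Leibler divergence between the two joint laws of the seed and the answers is
$$\frac1{\sigma^2}\,\mathbb E_{\omega=0}\sum_k\|\Phi_k-m_k\|^2\le\frac{8\Delta^2\ln M}{\sigma^2}=\frac29.$$
Pinsker's inequality bounds the total variation by $1/3$. $\square$

None of the error levels in Theorem 3 depends on $N$. Requiring them to be $\tilde{\mathcal O}(N^{-(\beta-1)/\beta})$ in parts (b)–(d) gives the last three rows of Table 1; for (1), the radius is bounded independently of $N$. Part (a) gives the lower bounds in the first two rows, since it also implies $\mathbb E\,\mathrm{err}\ge\psi(\sigma)/M$.

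## 4 Discussion and related work

Estimation under almost arbitrary noise by means of random inputs was developed by Goldenshluger and Polyak [8] and by Granichin [9]. Such noise is allowed for highly smooth functions in [1, 2, 3, 4, 6]. In all these methods the amount of randomness grows with the number of observations. We know of no earlier consistent method for such noise that uses a fixed number of random bits. A related question in coding theory asks how much shared randomness defeats an adversarial channel. Without feedback, a logarithmic number of bits is necessary and sufficient there [13].

Several ideas in our proofs come from elsewhere.

- Treating the runs as players who each miss one piece of a common configuration, and orienting the graph of confusable configurations, is the viewpoint of hat-guessing games [14].
- Excluding short cycles through products of unipotent $2\times2$ matrices goes back to Margulis [15]. Matrices over polynomial rings were used for hashing by Tillich and Zémor [16].
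- Localization followed by a polynomial fit is a known two-stage scheme [17].

The new step is Theorem 1. It realizes a graph without short cycles through the order of the queries, and uses the energy bound on the noise to peel this graph completely.

Our upper bound concerns only the numbers of queries and random bits. The estimator is defined by nested quantifiers, and we have no efficient implementation of it. Theorem 2 also needs $N$ to be polynomially large in $1/\gamma$, so it does not recover the result of [1] for merely convex functions.

Three questions remain open. Can the logarithmic factor in Theorem 1 be removed? Can its two exceptional seeds be reduced to one at the same accuracy? Can a bounded number of bits give the optimal dimension factor $n^{2-2/\beta}$ when $N$ is polynomial in $n$?
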